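# Finite-Scale Roughness Is the Scalar Smoothness of a Nearby Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The roughness spectrum of Kim and Kratsios records the $p$-th moments of a model's finite differences along random directions. However, it has been tied to Lipschitz and Hessian diagnostics only at endpoints, and its Besov equivalence requires nearly uniform data and has dimension-dependent constants. We determine what a single point of the spectrum measures. At radius $r$ in dimension $d$, the second-order amplitude equals, up to absolute constants, the infimum over smooth models $f$ of the $L^p$ distance to $f$ plus the $L^p$ norm of
$$\tfrac{r^2}{d}\big(|\operatorname{tr}\nabla^2f|+\sqrt{p_*}\,|\nabla^2f|_F+p_*|\nabla^2f|_{\rm op}\big),\qquad p_*=\min\{p,d\}.$$
This holds for every dimension, every $1\le p<\infty$, and every data distribution, including an empirical one, after noise of length about $r/\sqrt p$ is added to the data. There is a first-order counterpart. A single repaired model serves all data distributions, and its curvature is controlled on whole adversarial balls of radius comparable to $r\sqrt{p_*/d}$. A corrected model that is nearly affine on these balls can be evaluated with a constant number of forward passes. We also prove that no linear smoothing attains the equivalence, and that it fails at every order above two.

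## 1 Introduction

The smoothness of a neural network is usually reported through derivatives: a gradient norm, a Hessian trace, or a top Hessian eigenvalue. Kim and Kratsios (2026) argue that these numbers miss the response to perturbations of finite size. They propose the roughness spectrum, which averages finite differences over data points and random directions at a chosen radius. Their regularizer, Roughness Source Control (RSC), penalizes the second-order spectrum and improves noise robustness.

However, it is unclear what a measured value says about the model. Their spectrum recovers Hessian statistics as the radius tends to zero, and the Lipschitz constant when averages are replaced by suprema. At a finite radius, their triangular-wave example shows that these scalars do not determine it. Their Besov equivalence sums over infinitely many scales, assumes a data density bounded above and below on a torus, and has constants that depend on $d$ and $p$. Image data have thousands of dimensions and no such density. They also state that the spectrum gives no worst-case guarantee.

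To interpret one measured value, we allow the model to be modified slightly before its derivatives are taken. We show that the amplitude is the optimal trade-off between the size of the modification and the classical scalar diagnostics of the modified model. The moment $p$ determines how these diagnostics are weighted. It also acts as an adversarial radius: a small $p$-th moment along random steps of length $r$ forces regularity along all steps of length comparable to $r\sqrt{p/d}$, for $p\le d$.

Such a trade-off is called a $K$-functional in approximation theory. Its equivalence with moduli of smoothness is classical for Lebesgue measure in a fixed dimension (Johnen and Scherer, 1977). The classical proofs smooth by convolution, and we show that no linear method can give absolute constants. Our construction combines a median correction, as in linearity testing, with convex envelopes whose curvature adapts to the local roughness. App. B discusses earlier work and the origin of each tool.

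Our contributions are:

1. We characterize the first- and second-order amplitudes at every radius, with constants independent of the dimension, the moment, and the noise-augmented data distribution. The characterization follows from a pointwise theorem that makes no assumption on the data (Sec. 2).
2. We turn random finite-difference tests into worst-case certificates at an optimal radius (Sec. 3).
3. We prove that nonlinear smoothing is necessary and that order two is the last order at which the characterization holds (Sec. 4).

## 2 The Roughness Spectrum at a Finite Scale

Fix a dimension $d\ge1$, a moment $1\le p<\infty$, and a radius $r>0$. The response $g:\mathbb R^d\to\mathbb R$ is any Borel function of polynomial growth, such as a classification margin. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $B(x,\rho)$ for a closed Euclidean ball. Throughout, $c$ and $C$ denote positive **absolute** constants, and
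$$p_*=\min\{p,d\},\qquad \delta=r\sqrt{p_*/d}.$$

**Definition 1 (Amplitudes).** Let $H=r\xi U$, where $U$ is uniform on $S^{d-1}$ and $\xi$ is independent and log-uniform on $[2^{-1/2},2^{1/2}]$. Put
$$D^1_hg(x)=g(x+h)-g(x),\qquad D^2_hg(x)=g(x+h)-2g(x)+g(x-h).$$
For $m\in\{1,2\}$ and a base-point law $\mu$, define
$$a_m(x)=\|D^m_Hg(x)\|_p,\qquad A_{m,p}(g)=\|a_m\|_{L^p(\mu)}.$$

This is the isotropic amplitude of Kim and Kratsios, with the second-order stencil centered at the base point. Centering has no effect when $\mu$ is uniform on a torus.

The next definition collects the scalar diagnostics with the weights that the spectrum assigns to them.

**Definition 2 (Repair cost).** Let $\mathcal S$ be the class of $C^2$ functions whose derivatives up to order two have polynomial growth. For $f\in\mathcal S$, put
$$N_1f=\frac{r^2}{d}|\operatorname{tr}\nabla^2f|+\delta|\nabla f|,\qquad
N_2f=\frac{r^2}{d}\Big(|\operatorname{tr}\nabla^2f|+\sqrt{p_*}\,|\nabla^2f|_F+p_*|\nabla^2f|_{\rm op}\Big).$$
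The repair cost of $g$ is
$$K_{m,p}(g)=\inf_{f\in\mathcal S}\Big(\|g-f\|_{L^p(\mu)}+\|N_mf\|_{L^p(\mu)}\Big).$$

**Noise-augmented data.** Let $\Gamma$ be a standard Gaussian vector and $\vartheta$ an independent exponential variable of mean one. Define the noise $Z$, independent of $H$, and the local roughness $\beta_m$ by
$$Z=r\sqrt{\frac{\vartheta}{pd}}\;\Gamma,\qquad \beta_m(x)=\|D^m_Hg(x+Z)\|_p .$$
The noise has $\mathbb E|Z|^2=r^2/p$.

**Assumption 1 (Stability under noise).** For some $\Lambda<\infty$, the measures satisfy $\mu*\operatorname{law}(Z)\le\Lambda\mu$.

**Remark 1 (Every data law qualifies after augmentation).** If $\mu_0$ is any probability law, then $\mu=\mu_0*\operatorname{law}(\sqrt2Z)$ satisfies Assumption 1 with $\Lambda=2$. Indeed, for an independent copy $\vartheta'$, the density $e^{-t/2}-e^{-t}$ of $2\vartheta+\vartheta'$ is at most twice the density of $2\vartheta$. We also allow $\mu$ to be a law on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with $g$ and $f$ periodic. There, the density condition $c_\mu\le\rho\le C_\mu$ of Kim and Kratsios gives $\Lambda=C_\mu/c_\mu$.

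**Theorem 1 (Amplitude is equivalent to repair cost).** Under Assumption 1, for $m\in\{1,2\}$,
$$c\,\Lambda^{-1/p}A_{m,p}(g)\le K_{m,p}(g)\le C\Lambda^{1/p}A_{m,p}(g).$$

Some stability assumption is necessary. If $A_{m,p}\le M K_{m,p}$ for all $g$, then taking $f=0$ and $g$ an indicator gives $\mu*\operatorname{law}(H)\le(M+2)^p\mu$.

**One repair for all data.** Theorem 1 is the integrated form of the next theorem, which does not involve $\mu$.

**Theorem 2 (Pointwise repair and its converse).**

(i) There is $f\in\mathcal S$, depending only on $(g,r,p)$, such that for every $x\in\mathbb R^d$ and both $m\in\{1,2\}$,
$$|f(x)-g(x)|\le C\big(a_m(x)+\beta_m(x)\big),\qquad
N_mf(x)+\delta^m\sup_{B(x,\delta/540)}|\nabla^mf|_{\rm op}\le C\beta_m(x).$$
If $g$ is periodic, so is $f$.

(ii) Every $f\in\mathcal S$ satisfies $\|D^m_Hf(x)\|_p\le C\|N_mf(x+Z)\|_p$ for every $x$ and $m\in\{1,2\}$.

Here $|\nabla^mf|_{\rm op}=\sup_{|v|=1}|\partial_v^mf|$. For $m=1$, the supremum in (i) is a local Lipschitz constant. The proofs are in Apps. D.2–D.4.

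**Besov connection.** For uniform $\mu$ on $\mathbb T^d$, Minkowski's inequality gives $A_{1,p}(f)\le C\delta\|\nabla f\|_{L^p}$, so the trace term can be dropped from $N_1$. Then $K_{m,p}$ is Peetre's $K$-functional at parameter $r^m$ between $L^p$ and a Sobolev seminorm. Summing Theorem 1 over dyadic radii identifies the aggregate of Kim and Kratsios, for $0<s<m\le2$, with the resulting dyadic interpolation (quasi-)seminorm of $B^s_{p,q}$. The constants are independent of $d$, $s$, $p$, and $q$.

For concentrated data, the trace term in $N_1$ is needed. Take $g(x)=|x|$ and $\mu=\operatorname{law}(\sqrt2Z)$, with $p$ fixed and $d\to\infty$. Then $A_{1,p}(g)$ stays of order $r$, while $\delta|\nabla g|\to0$.

## 3 Self-Correction and Worst-Case Certificates

The first stage of the repair uses forward passes only. Let $V=r\zeta U$, where $\zeta$ is independent of $U$ and has a fixed smooth density supported in $[0.95,1.05]$. Define the **corrected response** $F$ by
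$$M_y(V)=\frac{g(y+V)+g(y-V)}2,\qquad F(y)=\text{the lower median of }M_y(V).$$
The function $F$ is Borel, has polynomial growth, and does not depend on $p$ or $m$.

**Theorem 3 (Random tests give worst-case certificates).** There is an absolute constant $C_0$ with the following property. Let $m\in\{1,2\}$, $x\in\mathbb R^d$, and $\lambda\ge0$ satisfy
$$\mathbb P\big(|D^m_Hg(x+Z)|>\lambda\big)\le C_0^{-p}.\tag{1}$$
Then $F$ is within $54\lambda$ of a polynomial of degree less than $m$ on all of $B(x,\delta/10)$. Moreover, each $y$ in this ball satisfies
$$\mathbb P\big(|M_y(V)-F(y)|\le2\lambda\big)\ge0.99.\tag{2}$$

By Markov's inequality, (1) always holds with $\lambda=C_0\beta_m(x)$. It can also be certified directly. If (1) fails for a given $\lambda$, then $\lceil C_0^p\log(1/\eta)\rceil$ independent probes reveal an exceedance with probability at least $1-\eta$. By (2), two forward passes evaluate $F$ to the certified accuracy, with probability $0.99$, at any point of the ball.

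The radius is optimal up to a constant factor. For $g(x)=\cos(\omega x_1)$, both $a_m$ and $\beta_m$ are at most $C(\omega\delta)^m$. When $\omega\delta$ is a small constant, $F$ is therefore uniformly close to $g$, and so it is far from affine on balls of radius $2\pi/\omega$.

The next corollary gives a second-order penalty such as RSC a worst-case meaning. At most data points, a gradient step is a nearly optimal attack on the repaired response.

**Corollary 1 (Curvature control on adversarial balls).** Let $X\sim\mu_0$ for an arbitrary law $\mu_0$, and compute $A_{2,p}(g)$ with base law $\mu_0*\operatorname{law}(Z)$. With probability at least $1-e^{-p}$, the function $f$ of Theorem 2 satisfies, for all $0\le\rho\le\delta/540$,
$$\Big|\min_{|v|\le\rho}f(X+v)-f(X)+\rho|\nabla f(X)|\Big|\le C\,\frac{d\,\rho^2}{p_*r^2}\,A_{2,p}(g).$$

*Proof.* Markov's inequality gives $\beta_2(X)\le eA_{2,p}(g)$ with the stated probability. Apply Theorem 2(i) and Taylor's formula. ∎

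## 4 Limits of the Equivalence

Both obstructions already occur for uniform $\mu$ on $\mathbb T^d$, and they persist when only the operator norm is charged. For periodic $f\in C^m$, put
$$J_m(g,f)=\|g-f\|_{L^p}+\delta^m\big\||\nabla^mf|_{\rm op}\big\|_{L^p}.$$
For $m\ge3$, define $A_{m,p}$ using $m$-th forward differences.

**Theorem 4 (Higher orders and linear smoothing fail).** Let $\mu$ be uniform on $\mathbb T^d$, and let $r\le1/p_*$.

(i) For each $m\ge3$, there is a nonconstant trigonometric polynomial $g$ such that
$$\inf_fJ_m(g,f)\ge c_m\,p_*^{\,1-2/m}A_{m,p}(g),$$
where $c_m>0$ depends only on $m$.

(ii) Let $m\in\{1,2\}$, and let $S$ be a linear map from real trigonometric polynomials to $C^2(\mathbb T^d)$. If $J_m(g,Sg)\le M A_{m,p}(g)$ for all $g$, then
$$M\ge c\,\big(p_*/\log(ep_*)\big)^{m/4}.$$

In particular, averaging the model over additive noise cannot give Theorem 1, whatever the noise distribution.

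## 5 Discussion and Conclusion

A model's own gradient and Hessian statistics do not determine its roughness spectrum. Those of the best nearby model do, at each radius and moment and up to absolute constants. Raising the moment shifts weight from the Hessian trace toward the top eigenvalue, and it enlarges the ball on which worst-case control holds.

The results concern scalar responses, isotropic probes, and centered second differences. The guarantees apply to $F$ and $f$, since random probes cannot detect changes to $g$ on a null set. We have not optimized the constants, and they are too large for practical certification. The corrected response $F$ is cheap to evaluate, but we give no efficient algorithm for the smooth repair $f$.

## A Notation

By scaling, we take $r=1$ in Apps. C and D.1–D.3, so that $d^{-1/2}\le\delta\le1$. Primes on $V$, $\widetilde V$, and $\Gamma$ denote independent copies.

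| Symbol | Meaning |
|---|---|
| $\Delta$ | The Laplacian $\operatorname{tr}\nabla^2$ |
| $\kappa$, $k$ | The Lebesgue densities of $H$ and $V$ |
| $P_t\varphi(x)$ | $\mathbb E\varphi(x+\sqrt{t/d}\,\Gamma)$, so $\partial_tP_t=\frac1{2d}\Delta P_t$ |
| $Q\varphi(x)$ | $\mathbb E\varphi(x+H)$ |
| $R\varphi(x)$ | $\mathbb E\varphi(x+Z)=\int_0^\infty pe^{-pt}P_t\varphi(x)\,dt$ |
| $e_\varphi(x,\rho)$ | $\min_{\ell\text{ affine}}\sup_{B(x,\rho)}\lvert\varphi-\ell\rvert$ |

## B Extended related work

**Moduli of smoothness.** Theorem 1 is an analogue of the Johnen–Scherer theorem with absolute constants and a data-dependent measure. Heat-semigroup methods give dimension-free estimates for Lebesgue measure, typically with constants depending on $p$ (Ditzian and Ivanov, 1993; Hytönen and Naor, 2016). They smooth linearly and so fall under Theorem 4(ii).

In the uniform norm, Brudnyi and Kalton (2000), building on Kalton (1978), proved that the second-order Whitney constant of the Euclidean ball is bounded and that the third-order constant is not. Lemma 3 is the first of these results, and we include a proof for discontinuous functions. They also discuss a gap between linear and nonlinear approximation. Theorem 4(i) is modeled on the obstruction to $C^2$ approximation in Hilbert space found by Nemirovski and Semenov (1973).

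**Nonlinear regularization.** Dimension-free $C^{1,1}$ smoothing is due to Lasry and Lions (1986). The operator $T_\lambda$ in Lemma 4 is a localized form of the mixed compensated convex transform of Zhang (2008). Locality of these transforms is discussed by Zhang, Crooks, and Orlando (2016). We glue the operators across dyadic curvature levels to obtain a pointwise bound. They control only the operator norm of the Hessian, so the Frobenius and trace bounds require the further arguments of App. D.2.

**Self-correction and randomized smoothing.** Correction by majorities or medians comes from linearity testing (Blum, Luby, and Rubinfeld, 1993; Ergün, Kumar, and Rubinfeld, 2001). Fleming and Yoshida (2020) use it on $\mathbb R^d$, together with the stability of Gaussians under small shifts. The case $m=1$ of Theorem 3 is a variant of randomized and median smoothing (Cohen, Rosenfeld, and Kolter, 2019; Chiang et al., 2020). Zhang and Frank (2026) certify a Gaussian-averaged regressor from a variance and a gradient norm. The case $m=2$ needs neither estimate and is unaffected by the linear part of the response.

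**Noise and derivative penalties.** Bishop (1995) relates noise to derivative penalties in the small-noise limit. Rice et al. (2021) use moments of a perturbed loss to interpolate between average-case and worst-case robustness. The Gaussian estimate in Theorem 2(ii) iterates Pisier's inequality, as in Adamczak and Wolff (2015). The main new implication is Theorem 2(i).

## C Supporting theoretical results

**Gaussian inequalities.** Let $u,w$ be locally Lipschitz, with gradients of polynomial growth. Pisier's inequality (1986) states that, for $p\ge1$,
$$\|u(\Gamma)-\mathbb Eu(\Gamma)\|_p\le\tfrac\pi2\|\langle\nabla u(\Gamma),\Gamma'\rangle\|_p\le C\sqrt p\,\big\||\nabla u(\Gamma)|\big\|_p.\tag{3}$$
In particular, every matrix $\Sigma$ satisfies
$$\big\||\Sigma\Gamma|\big\|_p\le|\Sigma|_F+C\sqrt p\,|\Sigma|_{\rm op}.\tag{4}$$
The Gaussian covariance identity (see Bobkov, Götze, and Houdré, 2001) is
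$$\operatorname{Cov}(u(\Gamma),w(\Gamma))=\int_0^1\mathbb E\big\langle\nabla u(\Gamma),\nabla w(t\Gamma+\sqrt{1-t^2}\,\Gamma')\big\rangle\,dt.\tag{5}$$

**The probe densities.** On its annulus, $\kappa(h)$ is proportional to $|h|^{-d}$. Also $k(h)=b(|h|)\kappa(h)$ for a fixed smooth function $b$ supported in $[0.95,1.05]$. With $\rho=|h|$, the radial formula for the Laplacian gives
$$\Delta k=\big(b''-(d+1)b'/\rho+2db/\rho^2\big)\kappa .$$
Hence
$$k\le C\kappa,\qquad|\Delta k|\le Cd\,\kappa.\tag{6}$$

### C.1 Averaging and shifting the probes

**Lemma 1 (Comparison of averages).** For Borel $\varphi\ge0$ and $s\ge0$,
$$P_sR\varphi\le e^{ps}R\varphi,\qquad Q\varphi\le C\int_{1/8}^8P_t\varphi\,dt,\qquad\int_0^8P_t\varphi\,dt\le e^{8p}R\varphi.\tag{7}$$
Consequently, for $0\le s\le1$,
$$P_sQ^j\beta_m\le C\beta_m\quad(j=0,1,2),\qquad P_sQ^ja_m\le C\beta_m\quad(j=1,2).\tag{8}$$

*Proof.* The first and third inequalities in (7) follow from the formula for $R$. For the second, both measures are orthogonally invariant, so we compare their radii. The variable $\theta=|\Gamma|/\sqrt d$ lies in $[1/2,2]$ with probability at least $c$. For such $\theta$, the image of Lebesgue measure on $[1/8,8]$ under $t\mapsto\theta\sqrt t$ has density at least $c$ on $[2^{-1/2},2^{1/2}]$. The density of $|H|$ is bounded there, which proves (7).

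Thus $Q\le C^pR$ and $QR\le C^pR$ on nonnegative functions. Since $\beta_m^p=R(a_m^p)$, Jensen's inequality gives (8). ∎

The next lemma fixes the constant $C_0$. It allows a probe to be shifted in a direction that depends on part of the probe itself. Put $\varepsilon=10^{-3}$.

**Lemma 2 (Adaptive shifts).** If $C_0$ is large enough, then (1) implies the following. Let $Y$ be orthogonally invariant and independent of $(V,V')$, with $|Y|\le1/10$. The choice $Y=0$ is allowed. Let $w_1,w_2$ be Borel functions of $Y$ with length at most $\delta/10$. Then
$$\mathbb P\big(|D^m_{V+Y+w_1}\,g(x+V'+w_2)|>\lambda\big)\le\varepsilon.$$

*Proof.* Let $\widetilde V$ be distributed as $H$ conditioned on $0.85\le|H|\le1.15$, and let $\widetilde\kappa$ be its density. For fixed $|w|\le\delta/10$ and $h$ in the support of $k$,
$$\frac{k(h)}{\widetilde\kappa(h+w)}\le C\Big(\frac{|h+w|}{|h|}\Big)^d\le C\exp\big(2d|\langle h,w\rangle|+d|w|^2\big).$$
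We have $d|w|^2\le p/100$ and $\mathbb E(d\langle V,w\rangle)^2\le2d|w|^2\le p^2$. By Chebyshev's inequality, the ratio at $h=V$ is at most $C^p$ outside an event of probability $\varepsilon/3$. With that event removed, the law of $V+w$ is at most $C^p\operatorname{law}(\widetilde V)$.

Condition on $Y$, and apply this to $V+w_1$ and $V'+w_2$. The probability in the lemma is at most
$$\tfrac23\varepsilon+C^p\,\mathbb P\big(|D^m_{\widetilde V+Y}\,g(x+\widetilde V')|>\lambda\big),$$
where $\widetilde V,\widetilde V',Y$ are independent.

For a unit vector $u$ and fixed $Y$, the map $\rho\mapsto|\rho u+Y|$ on $[0.85,1.15]$ has derivative at least $0.6$ and values in $[0.75,1.25]$. Thus $|\widetilde V+Y|$ has a bounded density supported in the latter interval. Orthogonal invariance gives $\operatorname{law}(\widetilde V+Y)\le C\operatorname{law}(H)$. By (7), $\operatorname{law}(\widetilde V')\le C^p\operatorname{law}(Z)$. The second term above is therefore at most $(C/C_0)^p$, which is at most $\varepsilon/3$ for large $C_0$. ∎

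### C.2 From second differences to smooth functions

We use the following standard fact. If $\varphi$ is bounded on $B(x,\rho)$, then
$$\max\{\ell(x):\ell\text{ affine},\ \ell\le\varphi\text{ on }B(x,\rho)\}=\inf_W\mathbb E\varphi(x+W),\tag{9}$$
where $W$ ranges over finitely supported random vectors with mean zero and $|W|\le\rho$. Both sides equal the convex envelope of $\varphi$ at the interior point $x$.

**Lemma 3 (Whitney inequality for Euclidean balls).** Let $\varphi$ be bounded on $B(x,\rho)$, and suppose $|D^2_v\varphi(y)|\le\lambda$ whenever $y\pm v\in B(x,\rho)$. Then $e_\varphi(x,\rho)\le9\lambda$.

*Proof.* Take $x=0$ and $\rho=1$. Subtract a best affine approximation, so that $|\varphi|\le E:=e_\varphi(0,1)$. If $|2y|\le1$, then $\varphi(y)-\varphi(0)$ is within $\lambda/2$ of $\frac12(\varphi(2y)-\varphi(0))$. Doubling $y$ until its length exceeds $1/2$ gives
$$|\varphi(y)-\varphi(0)|\le4|y|E+\lambda.$$
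Let $W$ be as in (9), and let $W_n$ be the average of $n$ independent copies. The hypothesis gives $|\mathbb E\varphi(W_{2n})-\mathbb E\varphi(W_n)|\le\lambda/2$. Since $\mathbb E|W_{64}|\le1/8$,
$$\mathbb E\varphi(W)\ge\mathbb E\varphi(W_{64})-3\lambda\ge\varphi(0)-E/2-4\lambda.$$
By (9), there is an affine $\ell$ such that $u=\varphi-\ell$ is nonnegative and $u(0)\le E/2+4\lambda$. Then
$$0\le u(y)\le u(y)+u(-y)\le2u(0)+\lambda\le E+9\lambda.$$
Approximating $u$ by a constant gives $E\le(E+9\lambda)/2$. ∎

In the next lemma, the local affine error may vary arbitrarily from place to place. For a $C^{1,1}$ function, a bound on $|\nabla^2f|_{\rm op}$ over a ball means a Lipschitz bound for $\nabla f$ there.

**Lemma 4 (Smoothing with variable curvature).** For every locally bounded $\varphi:\mathbb R^d\to\mathbb R$, there is $f_0\in C^{1,1}_{\rm loc}$ such that, for every $x_0$,
$$|f_0-\varphi|+|\nabla^2f_0|_{\rm op}\le C\,e_\varphi(x_0,27)\quad\text{on }B(x_0,1/2).$$
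Every period of $\varphi$ is a period of $f_0$.

*Proof.* **One curvature level.** For $\lambda>0$ and locally bounded $\psi$, use (9) to define
$$\begin{aligned}L_\lambda\psi(x)&=\max\{\ell(x):\ell\text{ affine},\ \ell(y)\le\psi(y)+\lambda|y-x|^2\text{ for }y\in B(x,4)\}\\&=\inf_{\mathbb EW=0,\ |W|\le4}\mathbb E\big[\psi(x+W)+\lambda|W|^2\big].\end{aligned}$$
This operator commutes with the addition of affine functions, and $\inf_{B(x,4)}\psi\le L_\lambda\psi(x)\le\psi(x)$.

Suppose $|\psi-\ell_0|\le\lambda$ on $B(x_0,\rho+4)$, with $\ell_0$ affine. We claim that, on $B(x_0,\rho)$,
$$|L_\lambda\psi-\ell_0|\le\lambda\quad\text{and}\quad L_\lambda\psi+\lambda|\cdot|^2\text{ is convex}.\tag{10}$$
We may take $\ell_0=0$, and the first assertion is then immediate. Let $\ell$ attain the maximum at $x\in B(x_0,\rho)$. Since $|\ell(x)|\le\lambda$, the constraint at unit distance from $x$ gives $|\nabla\ell|\le3\lambda$. For $t=|y-x|\ge4$, it follows that
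$$\ell(y)-\lambda t^2\le\lambda(1+3t-t^2)\le-\lambda.$$
So $\ell$ satisfies the constraint on all of $B(x_0,\rho+4)$. Therefore $L_\lambda\psi(x)+\lambda|x|^2$ is the value at $x$ of the convex envelope of $\psi+\lambda|\cdot|^2$ on that fixed ball. This proves (10).

Define $T_\lambda\psi=L_\lambda\overline\psi$, where $\overline\psi=-L_\lambda(-\psi)$. The value $T_\lambda\psi(x)$ lies between the infimum and the supremum of $\psi$ on $B(x,8)$.

Suppose $|\psi-\ell_0|\le\lambda$ on $B(x_0,9)$. By (10), on $B(x_0,5)$ we have $|\overline\psi-\ell_0|\le\lambda$, and $\overline\psi-\lambda|\cdot|^2$ is concave. A second use of (10) shows that $T_\lambda\psi+\lambda|\cdot|^2$ is convex on $B(x_0,1)$. On the same ball,
$$T_\lambda\psi(x)-\lambda|x|^2=\inf_W\mathbb E\big[\overline\psi(x+W)-\lambda|x+W|^2+2\lambda|W|^2\big]$$
is an infimum of concave functions and hence concave. Thus $T_\lambda\psi$ is $C^{1,1}$ in the interior of $B(x_0,1)$, where
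$$|T_\lambda\psi-\ell_0|\le\lambda,\qquad|\nabla^2T_\lambda\psi|_{\rm op}\le2\lambda.\tag{11}$$

**Gluing the levels.** Fix $\eta=2^{i_0}$ with $i_0\in\mathbb Z$. Let $\Omega_i$ be the union of the balls $B(z,9)$ for which $e_\varphi(z,9)+\eta>2^{i-1}$. Put $\chi_i=T_1\mathbf 1_{\Omega_i}$. Then $0\le\chi_i\le1$, and (11) gives $|\nabla^2\chi_i|_{\rm op}\le2$ everywhere. Define
$$f^\eta=T_\eta\varphi+\sum_{i>i_0}\chi_i\,\big(T_{2^i}\varphi-T_{2^{i-1}}\varphi\big).$$

Fix $x_0$, put $E=e_\varphi(x_0,27)+\eta$, and let $j\ge i_0$ be the least integer with $2^j\ge e_\varphi(x_0,9)+\eta$. Then $2^j<2E$, and the cutoffs behave as follows.

- If $i\le j$, then $B(x_0,9)\subseteq\Omega_i$, so $\chi_i=1$ on $B(x_0,1)$.
- If $2^{i-1}\ge E$, then $\Omega_i$ misses $B(x_0,9)$, because any ball $B(z,9)$ that meets it lies in $B(x_0,27)$. So $\chi_i=0$ on $B(x_0,1)$.

On $B(x_0,1)$, the sum therefore telescopes to
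$$f^\eta=T_{2^j}\varphi+\sum_{i>j,\ 2^i<2E}\chi_i\,\big(T_{2^i}\varphi-T_{2^{i-1}}\varphi\big).$$
Estimate (11) applies to every remaining transform, with the same $\ell_0$. The $i$-th difference and its Hessian are thus bounded by $C2^i$. By Taylor's formula, its gradient is bounded by $C2^i$ on $B(x_0,1/2)$, and likewise $|\nabla\chi_i|\le C$. The product rule and a geometric sum give
$$|f^\eta-\varphi|+|\nabla^2f^\eta|_{\rm op}\le CE\quad\text{on }B(x_0,1/2).$$

By the Arzelà–Ascoli theorem, a subsequence of $f^\eta$ converges in $C^1_{\rm loc}$ as $\eta\to0$. Its limit $f_0$ satisfies the stated bound. Each $f^\eta$ has the periods of $\varphi$, and so does the limit. ∎

## D Proofs

### D.1 Theorem 3 on worst-case certificates

We use Lemma 2 with $Y=0$. Since $V$ and $V'$ are symmetric and identically distributed, we may change their signs and exchange their roles. We also use the symmetrization inequality
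$$\mathbb P\big(|M_y(V)-F(y)|>t\big)\le2\,\mathbb P\big(|M_y(V)-M_y(V')|>t\big).\tag{12}$$
Let $y\in B(x,\delta/10)$.

**First order.** For $z\in\{x,y\}$,
$$g(y+V)-g(z+V')=D^1_{V+y-z}\,g(z+V')-D^1_{V'}\,g(y+V).$$
Average this identity with its version for $(-V,-V')$. Lemma 2 gives $|M_y(V)-M_z(V')|\le2\lambda$ outside probability $4\varepsilon$. For $z=y$, this and (12) prove (2).

For $z=x$, it gives $|F(y)-F(x)|\le2\lambda$. Indeed, the event $\{M_y(V)\ge F(y),\ M_x(V')\le F(x)\}$ has probability at least $1/4$, as does the event with both inequalities reversed.

**Second order.** Direct expansion gives
$$4\big(M_y(V)-M_y(V')\big)=\sum_\pm D^2_V\,g(y\pm V')-\sum_\pm D^2_{V'}\,g(y\pm V).$$
Lemma 2 and (12) yield
$$\mathbb P\big(|M_y(V)-F(y)|>\lambda\big)\le8\varepsilon,\tag{13}$$
which proves (2).

Now let $y\pm v\in B(x,\delta/10)$, so that $|v|\le\delta/10$. Apply the identity
$$2D^2_vg(z)=D^2_{h+v}\,g(z)+D^2_{h-v}\,g(z)-D^2_hg(z+v)-D^2_hg(z-v)$$
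with $h=V$ and $z=y\pm V'$. Outside probability $8\varepsilon$, both values $|D^2_vg(y\pm V')|$ are at most $2\lambda$. Averaging over the sign gives
$$|M_{y+v}(V')-2M_y(V')+M_{y-v}(V')|\le2\lambda.$$
Combine this with (13) at $y$ and $y\pm v$. The total exceptional probability is at most $32\varepsilon<1$, so the deterministic inequality $|D^2_vF(y)|\le6\lambda$ holds. Lemma 3 gives $e_F(x,\delta/10)\le54\lambda$. ∎

### D.2 Theorem 2(i) on pointwise repair

Write $a=a_2$, $\beta=\beta_2$, and $\rho=\delta/540$.

**Step 1: the operator norm.** Theorem 3 applies at every point $x$ with $\lambda_x=C_0\beta(x)$, so $e_F(x,\delta/10)\le C\beta(x)$. Apply Lemma 4 to $F$ with unit length $\delta/270$. We obtain $f_0\in C^{1,1}_{\rm loc}$ such that, for every $x$,
$$|f_0-F|+\delta^2|\nabla^2f_0|_{\rm op}\le C\beta(x)\quad\text{on }B(x,\rho).\tag{14}$$
In particular, $f_0$ and its first two derivatives have polynomial growth. Taylor's formula gives
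$$|D^1_vF(x)-\langle\nabla f_0(x),v\rangle|\le C\beta(x)\qquad(|v|\le\rho).\tag{15}$$
Since $F(x)-g(x)$ is a median of $\frac12D^2_Vg(x)$, Markov's inequality and (6) give $|F-g|\le Ca$. Hence
$$|f_0-g|\le C(a+\beta).\tag{16}$$

**Step 2: the gradient is stable under a long random step.** Put $\sigma=1/(20\sqrt d)$ and fix $x$. We claim that
$$\mathbb P\big(|\nabla f_0(x+\sigma\Gamma)-\nabla f_0(x)|\le C\beta(x)/\delta\big)\ge\tfrac12.\tag{17}$$
The step has length of order one, so (14) alone would give only $C\beta(x)/\delta^2$.

Let $Y=\sigma\Gamma\,\mathbf 1\{|\sigma\Gamma|\le1/10\}$, independent of $(V,V')$. Let $v=v(Y)$ have length $\rho$ and point along $\nabla f_0(x+Y)-\nabla f_0(x)$, with $v=0$ if this vector vanishes. We use the identity
$$D^2_{h+v}\,g(y+v)-D^2_hg(y)=D^1_{2v}\,g(y+h)-2D^1_vg(y).\tag{18}$$
For each sign, apply (18) to the two pairs
$$(y,h)=(x\pm V',\,V+Y)\qquad\text{and}\qquad(y,h)=(x+Y\pm V',\,V).$$
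For the first pair, Lemma 2 at $x$ bounds the left side by $2\lambda_x$ outside probability $2\varepsilon$. For the second pair, condition on $Y$ and apply the case $Y=0$ of Lemma 2 at the point $x+Y$. This bounds the left side by $2\lambda_{x+Y}$ outside probability $2\varepsilon$.

The two pairs have the same sum $y+h$, so subtraction cancels the term $D^1_{2v}g(y+h)$. Outside probability $8\varepsilon$, both signs therefore satisfy
$$|D^1_vg(x+Y\pm V')-D^1_vg(x\pm V')|\le\lambda_x+\lambda_{x+Y}.$$
Average over the sign. Conditionally on $Y$, apply (2) with center $x$ at the points $x,x+v$, and with center $x+Y$ at the points $x+Y,x+Y+v$. With probability at least $0.95$,
$$|D^1_vF(x+Y)-D^1_vF(x)|\le5(\lambda_x+\lambda_{x+Y}).$$
By (15) and the choice of $v$, this implies
$$\rho\,|\nabla f_0(x+Y)-\nabla f_0(x)|\le C\big(\beta(x)+\beta(x+Y)\big).$$
Since $\mathbb E|\sigma\Gamma|^2=1/400$, we have $Y=\sigma\Gamma$ with probability at least $3/4$. By (8) and Markov's inequality, $\beta(x+\sigma\Gamma)\le C\beta(x)$ with probability at least $0.9$. A union bound proves (17).

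**Step 3: the Frobenius norm.** Let $u(z)=|\nabla f_0(x+\sigma z)-\nabla f_0(x)|$. By (14), (8), and $\sigma\le\delta$,
$$\mathbb E|\nabla u(\Gamma)|\le C\sigma\delta^{-2}\,\mathbb E\beta(x+\sigma\Gamma)\le C\beta(x)/\delta.$$
Inequality (3) with exponent one gives $\mathbb E|u(\Gamma)-\mathbb Eu(\Gamma)|\le C\beta(x)/\delta$. Together with (17), this yields $\mathbb Eu(\Gamma)\le C\beta(x)/\delta$.

Write $P=P_{1/400}$, and let $\Sigma$ be symmetric with $|\Sigma|_F=1$. The function $z\mapsto|\Sigma z|$ is $1$-Lipschitz and has Gaussian mean at most one. Gaussian integration by parts and (5) give
$$\begin{aligned}\sigma\operatorname{tr}\big(\Sigma\,\nabla^2Pf_0(x)\big)&=\mathbb E\langle\nabla f_0(x+\sigma\Gamma)-\nabla f_0(x),\Sigma\Gamma\rangle\\&\le\mathbb E\big[u(\Gamma)|\Sigma\Gamma|\big]\le\mathbb Eu(\Gamma)+\mathbb E|\nabla u(\Gamma)|.\end{aligned}$$
Since $\sigma\delta=\sqrt{p_*}/(20d)$, taking the supremum over $\Sigma$ gives
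$$\frac{\sqrt{p_*}}d\,|\nabla^2Pf_0(x)|_F\le C\beta(x).\tag{19}$$

**Step 4: the final function and its trace.** Define
$$f=k*k*Pf_0\in\mathcal S.$$
It is periodic if $g$ is. For $y\in B(x,\rho)$, apply (14) at the translated centers $x+w$ and average over $w$. By (6) and (8),
$$\delta^2|\nabla^2f(y)|_{\rm op}\le CPQ^2\beta(x)\le C\beta(x).$$
Averaging (19) in the same way shows that it holds with $f$ in place of $Pf_0$.

The kernels $k$ and $\Delta k$ are even, with integrals one and zero. Thus
$$k*g-g=\tfrac12\int k(h)D^2_hg\,dh,\qquad(\Delta k)*g=\tfrac12\int\Delta k(h)D^2_hg\,dh,$$
and (6) gives
$$|k*g-g|\le Ca,\qquad|(\Delta k)*g|\le Cd\,a.\tag{20}$$
Now write
$$\Delta f=(\Delta k)*k*P(f_0-g)+k*P\big((\Delta k)*g\big).$$
By (6), (16), (20), and (8),
$$|\Delta f|\le Cd\,\big(PQ^2(a+\beta)+PQa\big)\le Cd\,\beta.$$
Since $\delta^2=p_*/d$, we have proved $N_2f\le C\beta$.

**Step 5: the distance to $g$.** The heat equation gives
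$$f-g=k*k*P(f_0-g)+\frac1{2d}\int_0^{1/400}P_t\big(k*(\Delta k)*g\big)\,dt+k*(k*g-g)+(k*g-g).$$
By (16), (20), and (8), the first three terms are bounded by $C\beta$. The last is bounded by $Ca$. This completes the case $m=2$.

**Step 6: first order.** Since $D^2_h=D^1_h+D^1_{-h}$, we have $a\le2a_1$ and $\beta\le2\beta_1$. The required bounds on $f-g$ and $\Delta f$ follow.

By Theorem 3 with $m=1$, the oscillation of $F$ on $B(x,\delta/10)$ is at most $C\beta_1(x)$. Then (15) gives $\delta|\nabla f_0(x)|\le C\beta_1(x)$, and (14) extends this bound to $B(x,\rho)$. Averaging as in Step 4 gives $\delta|\nabla f|\le C\beta_1(x)$ on $B(x,\rho)$. ∎

### D.3 Theorem 2(ii) on the converse

Put $\varphi=(N_mf)^p$. By (7), it suffices to show that
$$\mathbb E|D^m_Hf(x)|^p\le C^pI,\qquad I=\int_0^8P_t\varphi(x)\,dt.$$

**Moments $p\le\max\{d,3\}$.** Here $p\le3p_*$. For $0<t\le8$, let $u(z)=f(x+\sqrt{t/d}\,z)$. The heat equation and Hölder's inequality give
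$$|\mathbb Eu(\Gamma)-u(0)|\le\frac1{2d}\int_0^tP_s|\Delta f|(x)\,ds\le CI^{1/p}.\tag{21}$$
For $m=1$, inequality (3) gives $\|u(\Gamma)-\mathbb Eu(\Gamma)\|_p\le C(P_t\varphi(x))^{1/p}$.

For $m=2$, put $\bar v=\mathbb E\nabla u(\Gamma)$. Apply (3) first to $u-\langle\bar v,\cdot\rangle$, and then, for fixed $\Gamma'$, to $\langle\nabla u,\Gamma'\rangle$. Using (4), we obtain
$$\begin{aligned}\|u(\Gamma)-\mathbb Eu(\Gamma)-\langle\bar v,\Gamma\rangle\|_p&\le C\|\langle\nabla^2u(\Gamma)\Gamma',\Gamma''\rangle\|_p\\&\le C\big\|\sqrt p\,|\nabla^2u(\Gamma)|_F+p|\nabla^2u(\Gamma)|_{\rm op}\big\|_p\\&\le C(P_t\varphi(x))^{1/p}.\end{aligned}$$
The linear term cancels in $u(\Gamma)+u(-\Gamma)$. With (21), both orders therefore satisfy
$$\mathbb E\big|D^m_{\sqrt{t/d}\,\Gamma}f(x)\big|^p\le C^p\big(P_t\varphi(x)+I\big).$$
Integrate over $t\in[1/8,8]$ and use the second inequality in (7).

**Moments $p\ge\max\{d,3\}$.** Here $p_*=d$, so $|\nabla^mf|_{\rm op}\le N_mf$. Taylor's formula gives
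$$|D^m_Hf(x)|\le C\sum_\pm\int_0^1N_mf(x\pm tH)\,dt.$$
Since $p\ge3$, we have $\big(\int_0^1t^{-1/(p-1)}dt\big)^{p-1}\le4$. Hölder's inequality with weight $t$, followed by (7), yields
$$\mathbb E|D^m_Hf(x)|^p\le C^p\int_0^1t\,\mathbb E\varphi(x+tH)\,dt\le C^p\int_{1/8}^8\!\int_0^1t\,P_{st^2}\varphi(x)\,dt\,ds\le C^pI.\qquad∎$$

### D.4 Theorem 1 on amplitude and repair cost

Assumption 1 says that $\int R\varphi\,d\mu\le\Lambda\int\varphi\,d\mu$ for $\varphi\ge0$. It forces $\Lambda\ge1$ and gives $\|\beta_m\|_{L^p(\mu)}\le\Lambda^{1/p}A_{m,p}(g)$. Integrating Theorem 2(i) proves the upper bound.

For the lower bound, let $f\in\mathcal S$. Theorem 2(ii) and $Q\le C^pR$ give
$$a_m\le C|g-f|+C\big(R|g-f|^p\big)^{1/p}+C\big(R(N_mf)^p\big)^{1/p}.$$
Take $L^p(\mu)$ norms, use Assumption 1, and take the infimum over $f$. ∎

### D.5 Theorem 4 on higher orders and linear smoothing

Let $\Pi$ project onto the first $n\le p_*$ coordinates. Then
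$$\big\||\Pi H|\big\|_{2p}\le C\delta.\tag{22}$$
For $p\ge d$, this is immediate. For $p\le d$, independence of the length and direction of $\Gamma$, together with (4), gives $\sqrt d\,\||\Pi U|\|_{2p}\le\||\Pi\Gamma|\|_{2p}\le C\sqrt p$.

**Higher orders.** Let $n=\lfloor p_*\rfloor$. Since $\delta\le1$, we can choose $\omega\in2\pi\mathbb N$ with $n^{1/m}\le\delta\omega\le8n^{1/m}$. Put $g(x)=\sum_{i\le n}\cos(\omega x_i)$. Then $|D^2_hg|\le\omega^2|\Pi h|^2$, so translation invariance and (22) give
$$A_{m,p}(g)\le2^{m-2}A_{2,p}(g)\le C2^mn^{2/m}.$$

Fix $f$ and write $J=J_m(g,f)$. For $0\le t\le1$, consider the Riesz product $W_t=\prod_{i\le n}(1+t\cos\omega x_i)$. This product and its subproducts have mean one and values in $[0,2^n]$. Their norms in $L^{p'}$, where $1/p+1/p'=1$, are therefore at most $2^{n/p}\le2$. Integrating by parts $m$ times in $x_i$ gives
$$\Big|\frac d{dt}\int fW_t\Big|=\Big|\sum_{i\le n}\int f\cos(\omega x_i)\prod_{j\le n,\,j\ne i}(1+t\cos\omega x_j)\Big|\le\frac{2nJ}{(\delta\omega)^m}\le2J.$$
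Hence
$$\frac n2=\int g\,(W_1-W_0)\le4\|g-f\|_{L^p}+2J\le6J.$$
Thus $J\ge n/12$, which proves (i).

**Linear smoothing.** Let $n=\lfloor p_*/\log(ep_*)\rfloor\ge1$. Since $\delta\le1/p_*$, we can choose $\omega\in2\pi\mathbb N$ with $n^{-1/4}\le\delta\omega\le8n^{-1/4}$.

Average the conjugates of $S$ by translations and coordinate reflections. Minkowski's inequality shows that the averaged map satisfies the same bound. It is a Fourier multiplier, with a common real value $t$ at all frequencies $(\pm\omega,\dots,\pm\omega,0,\dots,0)$ having $n$ nonzero entries.

First take $g=\cos(\omega\sum_{i\le n}x_i)$. Since $A_{m,p}(g)\le4\|g\|_{L^p}$, the derivative term in $J_m$ gives $|t|(\delta\omega\sqrt n)^m\le4M$. Therefore $|t|\le4Mn^{-m/4}$.

Next take $g=\prod_{i\le n}\cos(\omega x_i)$. The numbers $\omega^{-2}(\partial_ig)^2$ and $\omega^{-4}(\partial_i\partial_jg)^2$ with $i<j$ are distinct terms in the expansion of $\prod_{i\le n}(\cos^2\omega x_i+\sin^2\omega x_i)=1$. The nonzero diagonal entries of the Hessian equal $-\omega^2g$. So $|\nabla g|\le\omega$ and $|\nabla^2g|_{\rm op}\le3\omega^2$, and (22) gives $A_{m,p}(g)\le Cn^{-m/4}$.

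On the other hand, $\|g\|_{L^p}\ge(c/p)^{n/p}$, which is bounded below by an absolute constant because $n\le p/\log(ep)$. The distance term in $J_m$ now gives $|1-t|\le CMn^{-m/4}$. Adding the two bounds yields $1\le CMn^{-m/4}$, which proves (ii). ∎
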